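# Nonlinear Multi-Target Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear shrinkage makes asymptotically optimal use of one sample covariance matrix. Multi-Target Shrinkage uses several, but only linearly. We take all products of the available matrices as targets and fit their weights on held-out data. With $K$ additional matrices in dimension $p$, this polynomial-time estimator matches every rotation-equivariant polynomial estimator of degree up to $(2-\varepsilon)\log p/\log(K+1)$. No estimator can do so at degree $2\log p/\log K+1$.

Our main theorem concerns Gaussian data sets whose sizes are proportional to $p$ and whose covariance matrices are local (for example banded) after an unknown common change of basis. The estimator is told nothing about this structure. Yet its total error over all $K+1$ matrices is of the order of the error of a single sample covariance matrix. Unless all the matrices are nearly multiples of the identity, this is within a constant factor of the best equivariant estimator of any kind, which may know the true matrices up to a rotation. If the change of basis is orthogonal, one exactly known target with an atomless limit spectrum already gives consistency. For an arbitrary number of shared sources, the same estimator attains the minimax rate $K^{-1/2}$.

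**Keywords:** Covariance estimation, Nonlinear shrinkage, Large Dimensional Limit, Transfer Learning, Free probability

## 1. Introduction and Motivation

The linear covariance shrinkage of Ledoit and Wolf (2004) has been extended in two directions. Nonlinear shrinkage transforms the sample eigenvalues and asymptotically matches the best rotation-equivariant estimator based on one data set (Ledoit and Péché, 2011; Ledoit and Wolf, 2012). Multi-Target Shrinkage (MTS), proposed by Bartz, Höhne and Müller (2014), adds a weighted sum of further matrices, such as the sample covariances of other subjects in an EEG study. Later work has refined the choice of the weights (Gray et al., 2018; Tong et al., 2018; Raninen et al., 2020; Blanchard et al., 2024).

A weighted sum can exploit a target only if it is correlated with the truth. Two subjects may, however, have the same sources with unrelated powers. Their covariances then share most of their parameters, while their traceless parts are orthogonal. This raises a question that the linear theory cannot address: how much can be learned from the targets at all, and can a shrinkage estimator learn it without a model?

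We study *Nonlinear Multi-Target Shrinkage* (NMTS), whose targets are the symmetrized products of the given matrices, such as $S_1S_0S_1$ or $S_0S_1S_2+S_2S_1S_0$. The one estimator covers the following scenarios:

- **Common principal components** (Flury, 1984): all covariances are diagonal in one unknown basis. No eigenvalue gaps are required.
- **Correlated sources:** $C_k=AB_kA^\top$, where the mixing matrix $A$ is unknown and the $B_k$ are banded or block diagonal. The $B_k$ need not commute.
- **A structured target:** one matrix is known exactly and is banded in the same unknown orthonormal basis as the truth. It may be very far from the truth.
- **More sources than sensors:** the subjects share arbitrarily many uncorrelated sources, which need not be identifiable.

Several ingredients have precedents. For one matrix, projecting a held-out sample covariance is due to Abadir et al. (2014) and Lam (2016), and polynomial shrinkage was studied by Semerjian (2024) and Bodnar et al. (2026). Banding (Bickel and Levina, 2008) and shrinkage towards a group symmetry (Thornton, 2026) work in given coordinates. Bi et al. (2026) estimate an unknown basis for exactly jointly diagonalizable covariances. We are not aware of an earlier polynomial-time guarantee for hidden banded structure, or of a comparison of a multi-target estimator with all equivariant estimators.

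Section 3 gives an oracle inequality for a general parameter. Section 4 treats covariance matrices and contains the main result, Theorem 4. Section 5 compares NMTS with existing shrinkage on an example. All proofs are in the appendix.

## 2. Notation, assumptions and asymptotic framework

**General notation.** $\|\cdot\|$ is the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ the operator norm. A *word* of length $j$ is a product of $j$ matrices from a given list; the empty word is $I$. Expected squared error (ESE) is denoted by $\Delta$.

**Distributional assumptions.** Fix $\kappa\ge2$.

**(A1)** There are independent data sets $k=0,\dots,K$. Data set $k$ consists of $n_k$ independent $N(0,C_k)$ vectors and has the uncentred sample covariance $S_k$.

**(A2)** All eigenvalues of all $C_k$ lie in $[1/\kappa,\kappa]$.

**Asymptotic setting.** We use the large dimensional limit (LDL):

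**(A3)** $K$ is fixed, $p\to\infty$ and $p/n_k\to c_k\in(0,\kappa]$.

The ESE of $S_k$ is of order $p^2/n_k$, hence of order $p$. We call an estimator *consistent* if its ESE is $o(p)$.

**Oracles.** An estimator is *equivariant* if it is replaced by its conjugate $O\,\cdot\,O^\top$ whenever all data and targets are rotated by an orthogonal matrix $O$. For the estimation of $C_k$ we define two benchmarks:

- $\Delta_k^{\rm eq}$ is the infimum of the ESE over all equivariant estimators.
- $\Delta_k^{D}$ is the infimum over equivariant polynomials of total degree at most $D$ in the entries of $S_0,\dots,S_K$.

Both infima are taken at the true parameters, so the competitors may be tailored to $(C_0,\dots,C_K)$. The polynomial coefficients are unrestricted.

## 3. Nonlinear Multi-Target Shrinkage

Let $x_1,\dots,x_n$ be i.i.d., let $T$ be side information independent of them, and let $\theta=\mathbb E\varphi(x_1)\in\mathbb R^q$. For a hold-out set $H\subset\{1,\dots,n\}$ of size $m$, let $\hat\theta_H$ be the average of $\varphi(x_i)$ over $H$.

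A fixed rule computes at most $N$ targets from $T$ and the other $n-m$ observations. Let $V_H$ be their span and $P_H$ the orthogonal projection onto it. For any fixed nonempty collection $\mathcal H$ of hold-out sets, define

$$\hat\theta^{\rm NMTS}=\frac1{|\mathcal H|}\sum_{H\in\mathcal H}P_H\hat\theta_H. \tag{1}$$

As in MTS, the weights solve a quadratic program, here without constraints.

The competitors use all $n$ observations. For a symmetric kernel $h(x_1,\dots,x_D;T)$, square integrable given $T$, let $U_s$ be its average over the $D$-element subsets of $x_1,\dots,x_s$.

**Theorem 1 (oracle inequality for NMTS).** *Let $Dm<n$, and let $\sigma^2$ be the largest eigenvalue of $\operatorname{Cov}\varphi(x_1)$. Assume*

$$\mathbb E\operatorname{dist}^2(\theta,V_H)\le \mathbb E\|U_{n-m}-\theta\|^2. \tag{G}$$

*Then*

$$\Delta^{\rm NMTS}\le\frac{\mathbb E\|U_n-\theta\|^2}{1-Dm/n}+\frac{N\sigma^2}{m}.$$

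*Proof.* See Appendix A.1.

Assumption (G) holds, for example, if the competitor evaluated on the reduced sample lies in $V_H$. The targets may be arbitrarily large or nearly linearly dependent. This matters because long matrix products are typically both.

## 4. NMTS of the covariance matrix

To estimate $C_0$, take $\varphi(x)=xx^\top$ and $T=(S_1,\dots,S_K)$. The targets are the matrices $w+w^\top$, where $w$ is a word of length at most $D$ in $S_1,\dots,S_K$ and the sample covariance of the observations outside $H$. Thus

$$N=\sum_{j=0}^D(K+1)^j.$$

The other $C_k$ are estimated in the same way. In the LDL we use the tuning

**(A4)** $D\to\infty$, $DN=o(p^2)$ and $m=\lceil\sqrt{N/D}\,\rceil$.

Each hold-out set then costs polynomially many arithmetic operations in $p$, and one hold-out set suffices. Setting negative eigenvalues of the result to zero can only reduce its error.

### 4.1 Comparison with polynomial estimators

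In the next theorem, $S_1,\dots,S_K$ may be any symmetric matrices independent of data set $0$.

**Theorem 2 (the attainable degree).**

*(i) If data set $0$ is Gaussian as in (A1) and $Dm<n_0$, then*

$$\Delta_0^{\rm NMTS}\le\frac{\Delta_0^D}{1-Dm/n_0}+\frac{2N\|C_0\|_{\rm op}^2}{m}.$$

*Under (A2)–(A4), therefore, $\Delta_0^{\rm NMTS}\le\Delta_0^D+O(\sqrt{DN})=\Delta_0^D+o(p)$.*

*(ii) Let $K\ge2$ and $p/n_0\to c_0\in(0,\infty)$. There are $\gamma>0$ and deterministic positive definite targets with the following property. For large $p$ and $D\ge2\log p/\log K+1$, every estimator has ESE at least $\gamma p$ at some $C_0$ that satisfies (A2) and has $\Delta_0^D=0$.*

*Proof.* See Appendix A.2.

For $K\ge1$, part (i) covers all $D\le(2-\varepsilon)\log p/\log(K+1)$. If the degree in $S_0$ is restricted to $o(\log p)$, the same proof applies with $N\le K^Dp^{o(1)}$, and the two thresholds coincide.

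Part (ii) also shows that, in contrast to the case of one matrix, the full equivariant oracle cannot be matched without some assumption on the family.

### 4.2 A lower bound for all equivariant estimators

Let $\delta_kY=YC_k-C_kY$. On the space $\mathfrak a$ of antisymmetric matrices, $\delta_k^2$ is a positive semidefinite operator. Define

$$L=\sum_{k=0}^K\frac{n_k}{p}\,\delta_k^2,\qquad J_k=\frac2{p^2}\operatorname{tr}_{\mathfrak a}\!\big[\delta_k^2(1+L)^{-1}\big]. \tag{2}$$

Up to constants, $pL$ is the Fisher information for a common rotation of all data sets. The index $J_k$ measures how much $C_k$ changes under the rotations that the data do not resolve.

**Theorem 3 (equivariant lower bound).** *Assume (A1) and (A2), and let $v_l$ be the variance of the eigenvalues of $C_l$. For all $k$ and $l$,*

$$\Delta_k^{\rm eq}\ge\frac{pJ_k}{2\kappa^2},\qquad \sum_{k=0}^Kn_k\Delta_k^{\rm eq}\ge\frac{v_l\,p^2}{\kappa^2(\kappa^2+p/n_l)}.$$

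*Proof.* See Appendix A.3.

### 4.3 LDL optimality under hidden local structure

**Theorem 4 (LDL optimality of NMTS).** *Assume (A1)–(A4) and:*

**(L1)** *$C_k=AB_kA^\top$ for all $k$, where $\|A\|_{\rm op},\|A^{-1}\|_{\rm op}\le\kappa$.*

**(L2)** *For every $\varepsilon>0$ there is a $b$ such that, for large $p$, the coordinates can be partitioned into blocks of size at most $b$ with the following property: in each $B_k$, the squared entries outside the diagonal blocks sum to at most $\varepsilon p$.*

*Then the following hold with a constant $\Gamma$ that depends only on $\kappa$.*

*(i) The total error satisfies*

$$\sum_{k=0}^Kn_k\,\Delta_k^{\rm NMTS}\le(\Gamma+o(1))\,p^2 .$$

*(ii) If $A$ is orthogonal, then for every $k$*

$$\frac{J_k}{2\kappa^2}\le\frac{\Delta_k^{\rm eq}}p\le\frac{\Delta_k^{\rm NMTS}}p\le\Gamma J_k^{1/4}+o(1).$$

*(iii) Let $A$ be orthogonal, and let the target $S_1$ be replaced by the exact matrix $C_1$. If the eigenvalue distribution of $C_1$ converges to a measure without atoms, then $\Delta_0^{\rm NMTS}=o(p)$.*

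*Proof.* See Appendix A.4.

Assumption (L2) holds for diagonal and block diagonal matrices with bounded blocks. It also holds for matrices of fixed bandwidth $\beta$: after cutting the coordinates into intervals of length $b$, at most $2\beta p/b$ rows reach outside their block. The same argument applies to finite-range covariances on a cubic grid of any fixed dimension. NMTS receives neither $A$, nor the partition, nor the bandwidth.

Part (i) is the central statement. The sample covariances have total error of order $(K+1)p^2$ in this weighting, and NMTS removes the factor $K+1$. Suppose that one $v_l$ stays above some $v>0$. Then Theorem 3 gives

$$\sum_kn_k\Delta_k^{\rm NMTS}\le\Big(\frac{\Gamma\kappa^2(\kappa^2+\kappa)}v+o(1)\Big)\sum_kn_k\Delta_k^{\rm eq}.$$

The factor is independent of $K$ and of the hidden structure. Knowledge of all the $C_k$ up to rotation, together with unlimited computing time, is worth only a constant factor.

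Part (ii) concerns a single subject. Its constants are uniform in $K$ and in the $c_k$. As more or larger data sets are added, the limiting error of NMTS therefore tends to zero if and only if that of the best equivariant estimator does.

In part (iii), $C_0$ need not resemble $C_1$ or commute with it. Consistency holds at every finite ratio $p/n_0$.

### 4.4 More sources than dimensions

**Theorem 5 (LDL minimax rate for shared sources).** *Assume (A1)–(A4) with $n_k=n$, $p/n\to c$, and*

**(S)** *$C_k=\sum_i\lambda_{ki}a_ia_i^\top$, where $\lambda_{ki}\in[0,1]$ and $\|\sum_ia_ia_i^\top\|_{\rm op}\le\kappa$. The finite number of sources $a_i$ is arbitrary.*

*Then, with $\Gamma$ depending only on $\kappa$,*

$$\frac1{(K+1)p}\sum_k\Delta_k^{\rm NMTS}\le\Gamma\sqrt{\frac c{K+1}}+o(1).$$

*Conversely, there is a $\gamma>0$ depending only on $c$ such that, for every $K$ and large $p$, every estimator has normalized average ESE at least $\gamma/\sqrt{K+1}$ at some family satisfying (A2) and (S).*

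*Proof.* See Appendix A.5.

## 5. Comparison with existing shrinkage

Let $p$ be a multiple of $2^{K+1}$ and let $n_k=n$. Assign each sign pattern $\epsilon\in\{\pm1\}^{K+1}$ to equally many coordinates, and put

$$C_k=O\operatorname{diag}(1+\epsilon_k/2)\,O^\top$$

for an unknown rotation $O$. The matrices $I,C_0-I,\dots,C_K-I$ are orthogonal.

**Linear MTS.** Any fixed weights, including the oracle weights, give

$$\mathbb E\Big\|aI+\sum_ka_kS_k-C_0\Big\|^2\ge(1-a_0)^2\frac p4+a_0^2\frac{p^2}n\ge\frac p{4+n/p}.$$

**Nonlinear shrinkage of $S_0$.** By Theorem 3 with $K=0$, its ESE is also at least a constant times $p$.

**NMTS.** All subjects have the same ESE by symmetry, so Theorem 4(i) gives

$$\Delta_0^{\rm NMTS}\le\frac{\Gamma+o(1)}{K+1}\cdot\frac{p^2}n .$$

The improvement over both methods is therefore a factor of order $K$.

## 6. Discussion

Products of the targets carry information that no weighted sum can use, and least squares on held-out data is enough to extract it. Theorem 2 identifies how long the products may be. Theorems 4 and 5 show that they give the optimal order of error in broad models of related subjects.

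The results have limits. The constant $\Gamma$ and the exponent $1/4$ are not claimed to be sharp, and we have not shown that NMTS attains $\Delta^{\rm eq}$ with constant one. The proofs of Theorems 4 and 5 give no rate for the $o(1)$ terms, which may depend on $K$ and on the structure. The degree needed on real data remains an empirical question.

## Appendix A. Proofs

### A.1 Proof of Theorem 1 (oracle inequality for NMTS)

Condition on $T$. All $U_s$ have the same mean. The decomposition of Hoeffding (1948) gives

$$\mathbb E\|U_s-\mathbb EU_s\|^2=\sum_{j=1}^D\binom Dj^2\binom sj^{-1}\sigma_j^2,$$

where the $\sigma_j^2\ge0$ do not depend on $s$. The ratio $\binom{n-m}j/\binom nj$ is the probability that a random $j$-element subset avoids $m$ given points, so it is at least $1-Dm/n$. Adding the squared bias and integrating over $T$ yields

$$\mathbb E\|U_{n-m}-\theta\|^2\le(1-Dm/n)^{-1}\,\mathbb E\|U_n-\theta\|^2.$$

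Next,

$$\|P_H\hat\theta_H-\theta\|^2=\operatorname{dist}^2(\theta,V_H)+\|P_H(\hat\theta_H-\theta)\|^2.$$

The projection has rank at most $N$ and is independent of $\hat\theta_H$. Hence the last term has expectation at most $N\sigma^2/m$. Apply (G), and then convexity to the average (1). ∎

### A.2 Proof of Theorem 2 (the attainable degree)

We use two facts from invariant theory (see Procesi, 1976).

- An equivariant polynomial map of symmetric matrices is a linear combination of terms $\operatorname{tr}(w_1)\cdots\operatorname{tr}(w_j)\,w_0$, with words $w_i$. Its homogeneous components are represented by terms of the same degree.
- A polynomial in $X\in\mathbb R^{p\times s}$ that is invariant under $X\mapsto XO$, $O\in O(s)$, is a polynomial in $XX^\top$ of half the degree.

**Part (i).** Let $f$ be an equivariant polynomial of degree at most $D$; we may assume that it is symmetric-valued. Write $n=n_0$ and $s=n-m$.

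Substitute $S_0=n^{-1}\sum_ix_ix_i^\top$ into $f(S_0,T)$ and expand. Each term involves at most $D$ observations. Distributing it equally over the $D$-element sets that contain them writes $f(S_0,T)$ as $U_n$ for an equivariant polynomial kernel. Each term of this kernel has degree $2j$ in the observations and at most $D-j$ in $T$, for some $j$.

Let $X$ contain $s$ observations, and average $U_s(XO,T)$ over Haar-distributed $O\in O(s)$. Since $XO$ has the law of $X$, Jensen's inequality shows that this does not increase the ESE. By the second fact, the average equals $\tilde f(XX^\top/s,T)$ for a polynomial $\tilde f$ of degree at most $D$. Averaging $\tilde f$ over $O(p)$ makes it equivariant without changing these values. By the first fact, its value lies in $V_H$. This proves (G).

For symmetric $E$ with $\|E\|=1$,

$$\operatorname{Var}(x^\top Ex)=2\operatorname{tr}(EC_0EC_0)\le2\|C_0\|_{\rm op}^2.$$

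Theorem 1 now gives the inequality. The asymptotic form follows from $\Delta_0^D\le\|C_0\|^2\le\kappa^2p$, $Dm\le2\sqrt{DN}$ and $N/m\le\sqrt{DN}$.

**A lemma for lower bounds.**

**Lemma 6.** *Let $G$ be a standard Gaussian vector in dimension $q\ge5$, conditioned on an event of probability at least $1/2$. Suppose that the law $P_G$ of the data satisfies $\mathrm{KL}(P_G,P_0)\le\|G\|^2/8$ on that event. Then every estimator has $\mathbb E\|\hat G-G\|^2\ge q/200$.*

*Proof.* The mutual information between $G$ and the data is at most $\mathbb E\|G\|^2/8\le q/4$. Every ball of squared radius $q/100$ has prior mass at most $2\,\mathbb P(\chi_q^2\le q/100)\le2e^{-q}$. Fano's inequality gives

$$\mathbb P\big(\|\hat G-G\|^2\le q/100\big)\le\frac{q/4+\log2}{q-\log2}\le\frac12.\qquad∎$$

We combine the lemma with the bound

$$\mathrm{KL}\big(N(0,C),N(0,I)\big)\le\tfrac12\|C-I\|^2\quad\text{if }\|C-I\|_{\rm op}\le\tfrac12. \tag{3}$$

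**Part (ii): short words span a large space.** Klep and Špenko (2016) proved this for generic matrices. We give a direct construction for symmetric ones.

Let $j=\lfloor\log_K(p/2)\rfloor$ and $r=K^j>p/(2K)$. On $(\mathbb C^K)^{\otimes j}$, let $Z_i$ and $X_i$ be the clock and shift matrices of the $i$-th factor. A cyclic permutation of the factors, combined with a Fourier transform of one factor, gives a unitary $V$ such that

$$V^{-t}Z_1V^t,\quad t=0,\dots,2j-1,\qquad\text{runs through}\qquad Z_1,\dots,Z_j,X_1,\dots,X_j.$$

Put $Y_k=VZ_1^k$ for $k=1,\dots,K$. The words of length $2j$ in the $Y_k$ are the matrices $V^{2j}\prod_iX_i^{a_i}Z_i^{b_i}$. These $r^2$ matrices are linearly independent.

The matrices $\operatorname{diag}(Y_k,Y_k^\top)$ are self-adjoint for the symmetric bilinear form with matrix $\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$. They are therefore simultaneously similar to complex symmetric matrices, which we pad with zeros to size $p$. Linear independence of the words is the nonvanishing of a polynomial in the entries. Hence it also holds for some real positive definite $T_1,\dots,T_K$ such that $T_1$ has simple spectrum.

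The span of these words is closed under transposition, so its symmetric or its antisymmetric part has dimension at least $r^2/2$. In the second case, $Y\mapsto T_1Y-YT_1$ maps that part injectively into the symmetric matrices. In both cases, symmetrized words of length at most $2j+1$ span a space $\mathcal L\ni I$ of dimension $q\ge p^2/(8K^2)$.

**Part (ii): the lower bound.** Let $G$ be standard Gaussian on $\mathcal L$. It is the conditional expectation of a standard Gaussian symmetric matrix, so $\mathbb E\|G\|_{\rm op}\le2\sqrt p$. Condition on $\|G\|_{\rm op}\le4\sqrt p$ and put

$$C_0=I+tG/\sqrt p,\qquad t=\min\big(1/8,\sqrt{p/(4n)}\big). \tag{4}$$

Then (A2) holds, and $\Delta_0^D=0$ because $C_0\in\mathcal L$. By (3) and Lemma 6, every estimator has Bayes risk at least $t^2q/(200p)\ge\gamma p$. ∎

### A.3 Proof of Theorem 3 (equivariant lower bound)

This is a Cramér–Rao argument along the rotation orbit; compare Wahl (2022).

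Let $f$ be equivariant with finite ESE, and put $F=\mathbb Ef$. For $Y\in\mathfrak a$, rotate all covariances by $e^{tY}$, and let $s_Y$ be the score at $t=0$. Equivariance and the $L^2$-differentiability of Gaussian likelihood ratios give

$$\mathbb E[(f-F)s_Y]=YF-FY,$$

$$\mathbb Es_Y^2=\sum_l\frac{n_l}2\big\|C_l^{-1/2}(\delta_lY)C_l^{-1/2}\big\|^2\le\frac{\kappa^2p}2\langle Y,LY\rangle.$$

Apply $(1+L)^{-1/2}$ to an orthonormal basis of $\mathfrak a$ to obtain matrices $Y_a$. Define the seminorm $\nu$ on symmetric matrices by $\nu(M)^2=\sum_a\|Y_aM-MY_a\|^2$. The Gram matrix of the scores $s_{Y_a}$ is at most $\kappa^2p/2$ times the identity. Bessel's inequality therefore gives

$$\nu(F)^2\le\tfrac12\kappa^2p\,\mathbb E\|f-F\|^2.$$

If $M$ has eigenvalues $\mu_i$, then $\nu(M)^2\le\sum_{i<j}(\mu_i-\mu_j)^2\le p\|M\|^2$. Hence

$$\tfrac12p^2J_k=\nu(C_k)^2\le2\nu(F)^2+2\nu(C_k-F)^2\le\kappa^2p\,\mathbb E\|f-C_k\|^2.$$

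This is the first claim. For the second, let $\gamma_i$ be the eigenvalues of $C_l$ and use $L\ge(n_l/p)\delta_l^2$:

$$\sum_k\frac{n_k}pJ_k=\frac2{p^2}\operatorname{tr}_{\mathfrak a}\frac L{1+L}\ge\frac2{p^2}\sum_{i<j}\frac{(\gamma_i-\gamma_j)^2}{p/n_l+\kappa^2}=\frac{2v_l}{p/n_l+\kappa^2}.\qquad∎$$

### A.4 Proof of Theorem 4 (LDL optimality of NMTS)

We express the limiting error as a correlation between the sampling noise and a second copy of the true covariances. We then show that a local family cannot correlate much with free noise. The use of first-letter projections and of an extended positive functional is adapted from work on amenable subalgebras by Boutonnet and Carderi (2015) and Ozawa (2015). For standard facts on free products and tensor products, see Brown and Ozawa (2008).

Constants implied by $\lesssim$ depend only on $\kappa$. It suffices to prove each bound for the limit along an arbitrary free ultrafilter. Put $w_k=1/c_k$ and $w=\sum_kw_k$.

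**Step 1: the limit model.** Let $\mathcal A$ be the tracial ultraproduct of the algebras $M_p(\mathbb C)$, with trace $\tau=\lim p^{-1}\operatorname{tr}$ and norm $\|x\|_2=\tau(x^*x)^{1/2}$. Bounded sequences of deterministic matrices define elements of $\mathcal A$, which we denote by the same letters.

Let $\mathcal M$ be the tracial free product of $\mathcal A$ and algebras generated by self-adjoint elements $z_0,\dots,z_K$, where $1+z_k$ has the Marchenko–Pastur law with ratio $c_k$. Then $\tau(z_k)=0$ and $\|z_k\|_{\rm op}\le c_k+2\sqrt{c_k}$, so

$$w_k\|z_k\|_{\rm op}^2\lesssim1. \tag{5}$$

Put $R_k=C_k^{1/2}$, $Z_k=R_kz_kR_k$ and $s_k=C_k+Z_k$. For $x,y\in\mathcal A$ and $k\ne l$, freeness gives

$$\tau(Z_kx)=0,\qquad\tau(Z_kxZ_ly)=0. \tag{6}$$

At finite $p$ we have $S_k=R_kW_kR_k$ with independent white Wishart matrices $W_k$. By asymptotic freeness (Voiculescu, 1991; Collins and Śniady, 2006), the expected normalized trace of every word in the $W_k$ and bounded deterministic matrices converges to the trace of the corresponding word in $\mathcal M$. For every fixed noncommutative polynomial $f$, therefore,

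$$\lim p^{-1}\mathbb E\|f(S_0,\dots,S_K)-C_k\|^2=\|f(s_0,\dots,s_K)-C_k\|_2^2.$$

Taking the real symmetric part of $f$ only decreases the left side. Let $\mathcal N$ be the von Neumann algebra generated by the $s_k$, and let $E_{\mathcal N}$ be the trace-preserving conditional expectation onto it. Polynomials are dense in $L^2(\mathcal N)$ and $D\to\infty$. Theorem 2(i) thus gives

$$\lim\Delta_k^{\rm NMTS}/p\le r_k:=\|C_k-E_{\mathcal N}C_k\|_2^2. \tag{7}$$

Write $\rho=\sum_kw_kr_k$. Part (i) is the claim $\rho\lesssim1$.

**Step 2: a second copy.** The tracial amalgamated free product $\mathcal D=\mathcal M*_{\mathcal N}\mathcal M$ contains two copies of $\mathcal M$, written $x$ and $x'$, with

$$\tau(xy')=\tau\big(E_{\mathcal N}(x)E_{\mathcal N}(y)\big).$$

Put $H_k=C_k'-C_k$. Since $s_k\in\mathcal N$ and $\tau(s_kC_k)=\tau(C_k^2)$, we obtain

$$\|H_k\|_2^2=2r_k,\qquad\tau(Z_kH_k)=\tau(Z_kC_k')=\tau(C_k^2)-\|E_{\mathcal N}C_k\|_2^2=r_k. \tag{8}$$

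**Step 3: first-letter projections.** Let $\mathcal M$ act on $L^2(\mathcal M)$ from the left. Let $e_k$ be the projection onto the closed span of the reduced words whose first letter belongs to the algebra of $z_k$.

A centred element of $\mathcal A$ maps such a word to one that begins in $\mathcal A$. The element $z_k$ maps the range of $1-e_k$ into the range of $e_k$. Hence

$$e_kxe_l=\mathbf 1_{k=l}\,\tau(x)e_k\quad(x\in\mathcal A),\qquad z_k=z_ke_k+e_kz_k(1-e_k). \tag{9}$$

**Step 4: the use of locality.** Let $\mathcal B\subset\mathcal A$ be the unital C\*-algebra generated by the $B_k$. For $y\in\mathcal M$ and $x\in\mathcal A$, define an operator on $L^2(\mathcal D)$ by

$$\pi(y\otimes x^{\rm o})\eta=y\,\eta\,x',$$

where ${}^{\rm o}$ marks the opposite algebra. This is a \*-representation of the algebraic tensor product. We claim that it is contractive on $\mathcal M\otimes\mathcal B^{\rm o}$ for the minimal tensor norm.

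Let $\mathcal B_\varepsilon\subset\mathcal A$ consist of the sequences that are block diagonal for the partitions in (L2). Let $E_\varepsilon$ be the conditional expectation that deletes the other entries. The algebra $\mathcal B_\varepsilon$ is a quotient of a product of matrix algebras of bounded size. It is therefore subhomogeneous, and hence nuclear. Consequently, for every finite sum $X$ of elementary tensors,

$$\big\|\pi\big((\mathrm{id}\otimes E_\varepsilon)X\big)\big\|_{\rm op}\le\|(\mathrm{id}\otimes E_\varepsilon)X\|_{\min}\le\|X\|_{\min}.$$

By (L2), the $\|\cdot\|_2$-distance from $B_k$ to $\mathcal B_\varepsilon$ tends to zero with $\varepsilon$. The approximants $E_\varepsilon B_k$ are uniformly bounded, so the same holds for products of the $B_k$, and then for every $x\in\mathcal B$. Thus $E_\varepsilon x\to x$ boundedly in $\|\cdot\|_2$. It follows that $\pi((\mathrm{id}\otimes E_\varepsilon)X)\to\pi(X)$ strongly, which proves the claim. From now on all tensor products are minimal.

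**Step 5: whitening.** If $A$ is orthogonal, we conjugate $\mathcal B$ and $\mathcal B_\varepsilon$ by $A$ and assume $A=1$.

Otherwise let $\bar B=\sum_kw_kB_k/w$. Replace $A$ by $A\bar B^{1/2}$ and $B_k$ by $\bar B^{-1/2}B_k\bar B^{-1/2}\in\mathcal B$. Then $AA^*=\sum_kw_kC_k/w$, which differs from an element of $\mathcal N$ by $\sum_kw_kZ_k/w$.

In both cases $G=AA^*$ has spectrum in $[1/\kappa,\kappa]$, and (5) and (6) give

$$\|G'-G\|_2^2=2\|G-E_{\mathcal N}G\|_2^2\lesssim1/w. \tag{10}$$

**Step 6: a positive functional.** By Step 4, $\omega(X)=\langle A',\pi(X)A'\rangle$ is a positive functional on $\mathcal M\otimes\mathcal B^{\rm o}$. Extend it to a positive functional on the larger C\*-algebra $\mathbb B(L^2(\mathcal M))\otimes\mathcal B^{\rm o}$, which contains the projections $e_k\otimes1$. Let $\Omega$ be its GNS vector. We write $y$ for $y\otimes1$.

In $\mathcal A\otimes\mathcal B^{\rm o}$, with trace $\tau_2=\tau\otimes\tau$, define

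$$\delta_k=1\otimes B_k^{\rm o}-C_kG^{-1}\otimes1,\qquad L=\sum_kw_k\delta_k^*\delta_k,\qquad Q=(1+L)^{-1}.$$

For $A=1$ these are the limits of the operators in (2). Direct multiplication gives

$$\big(\pi(\delta_k)A'\big)A'^*=H_k-C_kG^{-1}(G'-G).$$

With (8) and (10), this implies

$$\omega(1+L)\lesssim1+\rho,\qquad \omega(Z_k\delta_k)=r_k-\tau\big(Z_kC_kG^{-1}(G'-G)\big). \tag{11}$$

By (5) and (6), $\|\sum_kw_kZ_kC_kG^{-1}\|_2^2\lesssim w$. Using (10) once more,

$$\rho\lesssim1+\Big|\sum_kw_k\,\omega(Z_k\delta_k)\Big|. \tag{12}$$

**Step 7: the key inequality.** For $X\in\mathcal A\otimes\mathcal B^{\rm o}$, put $\Phi(X)=1\otimes(\tau\otimes\mathrm{id})(X)$. For $X\ge0$ we have

$$\omega(\Phi(X))\le\kappa\,\tau_2(X). \tag{13}$$

Let $P,X_k\in\mathcal A\otimes\mathcal B^{\rm o}$, with $P$ positive and invertible. Let $y_k\in\mathbb B(L^2(\mathcal M))$, and let $\eta_k$ be vectors in the GNS space. Then

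$$\Big|\sum_k\langle\Omega,X_ke_ky_k\eta_k\rangle\Big|^2\le\omega(P)\sum_k\|y_k\|_{\rm op}^2\,\big\langle\eta_k,\Phi(X_k^*P^{-1}X_k)\eta_k\big\rangle. \tag{14}$$

Indeed, Cauchy–Schwarz bounds the left side by $\omega(P)\,\|P^{-1/2}\sum_kX_ke_ky_k\eta_k\|^2$. By (9),

$$e_kX_k^*P^{-1}X_le_l=\mathbf 1_{k=l}\,e_k\Phi(X_k^*P^{-1}X_k),$$

so all cross terms vanish. The positive element $\Phi(X_k^*P^{-1}X_k)$ commutes with $y_k$ and $e_k$, and $y_k^*e_ky_k\le\|y_k\|_{\rm op}^2$. This proves (14).

The second identity in (9) gives $\omega(Z_k\delta_k)=\overline{\alpha_k}+\beta_k$, where

$$\alpha_k=\big\langle\Omega,\ (\delta_k^*R_k)\,e_k\,(z_kR_k)\,\Omega\big\rangle,\qquad\beta_k=\big\langle\Omega,\ R_k\,e_k\,\big(z_k(1-e_k)R_k\big)\,\delta_k\Omega\big\rangle.$$

**Step 8: proof of (i).** Apply (14) with $P=1+L$, and use (5) and (13):

$$\Big|\sum_kw_k\alpha_k\Big|^2\lesssim\omega(1+L)\sum_kw_k\,\tau_2(\delta_kQ\delta_k^*)=\omega(1+L)\,\tau_2(QL)\le\omega(1+L).$$

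Apply (14) with $P=1$:

$$\Big|\sum_kw_k\beta_k\Big|^2\lesssim\sum_kw_k\|\delta_k\Omega\|^2=\omega(L).$$

By (11) and (12), $\rho\lesssim1+\sqrt{1+\rho}$. Since $\rho$ is finite, we conclude

$$\rho\lesssim1,\qquad\omega(1+L)\lesssim1. \tag{15}$$

Together with (7), this proves (i).

**Step 9: proof of (ii).** The first inequality is Theorem 3, and the second holds because NMTS is equivariant. For the third, take $k=0$. Now $A=G=1$, and the $\delta_k$ are self-adjoint elements of $\mathcal B\otimes\mathcal B^{\rm o}$.

First we identify $J:=\lim J_0$. On $p\times p$ matrices, the map $Y\mapsto MYM'$ has trace $\operatorname{tr}M\operatorname{tr}M'$. Its composition with transposition has trace $O(p)$ if $M$ and $M'$ are bounded. Approximating $(1+L)^{-1}$ uniformly by polynomials in $L$ therefore gives $J=\tau_2(\delta_0^2Q)$.

By (11), $r_0\le|\alpha_0|+|\beta_0|$. Apply (14) to each of these two terms with $P=1+L$, and use (15). Traciality in the first factor gives $\Phi(R_0QR_0)\le\kappa\Phi(Q)$. Writing $\Phi(Q)=1\otimes g^{\rm o}$ and noting $\pi(\delta_0)1=H_0$, we obtain

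$$|\alpha_0|^2\lesssim J,\qquad|\beta_0|^2\lesssim\tau(H_0^2g'). \tag{16}$$

The anti-automorphism $x\otimes y^{\rm o}\mapsto y\otimes x^{\rm o}$ sends $\delta_k$ to $-\delta_k$ and so fixes $Q$. Hence also $g=(\mathrm{id}\otimes\tau)(Q)$.

We now work in $\mathcal D\otimes\mathcal B^{\rm o}$, again with trace $\tau_2$. Let $\delta_k',L',Q'$ be obtained by priming the first tensor factor. Then $\delta_k-\delta_k'=H_k\otimes1$, so

$$\tau(H_0^2g')=\tau_2\big((\delta_0-\delta_0')^2Q'\big)\le2J+2\tau_2(\delta_0^2Q').$$

Likewise, since $Q'\le1$,

$$\tau_2(LQ')\le2\tau_2(L'Q')+2\sum_kw_k\|H_k\|_2^2\le2+4\rho\lesssim1.$$

Cauchy–Schwarz and $Q'^2\le Q'$ now give

$$\tau_2(\delta_0^2Q')\le\|\delta_0^2Q^{1/2}\|_2\,\|Q^{-1/2}Q'\|_2\lesssim J^{1/2}\,\tau_2\big((1+L)Q'\big)^{1/2}\lesssim J^{1/2}.$$

As $J\lesssim1$, (16) yields $r_0\lesssim J^{1/4}$. This proves (ii).

**Step 10: proof of (iii).** For an exact target, put $z_1=0$. Then (5) holds for every choice of $w_1>0$, and (5) is the only property of the weights used in deriving $r_0\lesssim\tau_2(\delta_0^2Q)^{1/4}$. The constant therefore does not depend on $w_1$.

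Let $\mu$ be the limit spectrum of $C_1$. Since $Q\le(1+w_1\delta_1^2)^{-1}$,

$$r_0^4\lesssim\iint\frac{d\mu(x)\,d\mu(y)}{1+w_1(x-y)^2}.$$

As $w_1\to\infty$, the integral tends to $(\mu\otimes\mu)\{x=y\}=0$. Hence $r_0=0$. ∎

### A.5 Proof of Theorem 5 (LDL minimax rate for shared sources)

**Upper bound.** Write each vector $(\lambda_{ki})_k$ as a convex combination of the vertices $u\in\{0,1\}^{K+1}$. This gives

$$C_k=\sum_uu_kP_u,\qquad P_u\ge0,\qquad\sum_uP_u\le\kappa I.$$

Steps 1–3 of Appendix A.4 do not use locality, so they apply here. By (8),

$$\rho=\sum_u\tau\Big(P_u'\sum_kw_ku_kZ_k\Big)\le\kappa\max_u\Big\|\sum_kw_ku_kZ_k\Big\|_{\rm op}.$$

For real $t_k$, (9) gives

$$\sum_kt_kZ_k=\sum_k(t_kR_kz_k)(e_kR_k)+\sum_k(R_ke_k)\big(t_kz_k(1-e_k)R_k\big).$$

Because $e_kR_kR_le_l=\mathbf 1_{k=l}\,\tau(C_k)e_k$, the column $(e_kR_k)_k$ and its adjoint row have norm at most $\sqrt\kappa$. Hence

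$$\Big\|\sum_kt_kZ_k\Big\|_{\rm op}\le2\kappa\Big(\sum_kt_k^2\|z_k\|_{\rm op}^2\Big)^{1/2}.$$

By (5), $\rho\lesssim\sqrt w$. With $w_k=1/c$ and (7), this is the upper bound.

**Lower bound.** Let $M$ be the largest power of two not exceeding $K+1$, and let $r=\lceil\sqrt M\rceil$. Let $(h_{kj})$ consist of $r$ columns of an $M\times M$ Hadamard matrix, padded with zero rows to $K+1$ rows.

Let $G=(G_1,\dots,G_r)$ be independent standard Gaussian symmetric matrices, conditioned on $\max_j\|G_j\|_{\rm op}\le4\sqrt p$. The probability of this event tends to one. With $t$ as in (4), put

$$C_k=I+\frac t{r\sqrt p}\sum_jh_{kj}G_j=\sum_{j,\pm}\frac{1\pm h_{kj}}2\cdot\frac{I\pm tG_j/\sqrt p}r.$$

The matrices $(I\pm tG_j/\sqrt p)/r$ are positive definite and sum to $2I$. Splitting them into rank-one terms verifies (S), and (A2) also holds. Orthogonality of the columns gives

$$\sum_k\|C_k-I\|^2=\frac{t^2M}{r^2p}\|G\|^2,\qquad\frac14\le\frac M{r^2}\le1.$$

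By (3), Lemma 6 applies with $q\ge rp^2/2$. The total Bayes risk is thus at least $t^2rp/1600$. Since $r\ge\sqrt{(K+1)/2}$, dividing by $(K+1)p$ completes the proof. ∎
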